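\documentclass[12pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=0.9in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{A short proof of the limit theorem for irregularly observed\\ long-memory L\'evy-driven moving averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider a causal moving average driven by a centered L\'evy process of finite variance, whose square-integrable kernel is asymptotic to a nonzero multiple of $t^{d-1}$, $0<d<1/2$. It is observed along an independent renewal process whose spacings have a finite mean or a regularly varying tail of index $-\alpha$, $0<\alpha\le1$. Ould Haye and Philippe showed that the standardized partial sums converge to a normal law or to a normal variance mixture. We give a short, self-contained proof of their theorem. Its Gaussian part uses no tail assumption, and the five regimes of the original argument reduce to two.
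\end{abstract}

\section{Introduction}

A time series recorded at uneven dates is often modeled as a continuous-time process read at the epochs of a renewal process. If the process has long memory, the randomness of the dates may remain visible in the limit law of the sample mean. We consider this question for the moving average
\[
X_t=\int_{-\infty}^t a(t-s)\,dL_s,\qquad t\ge0 .
\]
Here $(L_t)_{t\in\R}$ is a L\'evy process with $\E L_1=0$ and $\Var(L_1)=1$. The kernel $a\in L^2(\R)$ vanishes on $(-\infty,0)$, and
\begin{equation}\label{kernel}
a(t)\sim c(d)(1+t)^{d-1}\quad\text{as }t\to\infty,\qquad 0<d<1/2,\quad c(d)\ne0 .
\end{equation}
In particular, $a$ may be unbounded and may change sign. The observation times are $T_0=0$ and $T_k=\Delta_1+\dots+\Delta_k$, where the $\Delta_i$ are positive, i.i.d.\ and independent of $L$.

The effect of such sampling on memory was described by \citet{PV}, who found that spacings of infinite mean can reduce the memory parameter. \citet{PRV} treated sampled Gaussian processes and obtained fractional Brownian limits when the mean spacing is finite. For L\'evy-driven moving averages with short memory, central limit theorems for the sample mean are due to \citet{CL} on a lattice and to \citet{BC} at renewal times.

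The main theorem requires one of two assumptions on the spacings.
\begin{enumerate}
\item[(A1)] Finite mean: $\E\Delta_1<\infty$.
\item[(A2)] Heavy tail: $\E\Delta_1=\infty$ and $P(\Delta_1>x)=x^{-\alpha}\ell(x)$ for $x\ge1$, with $0<\alpha\le1$ and $\ell$ slowly varying at infinity.
\end{enumerate}
It concerns the sums
\[
S_n=\sum_{i=1}^nX_{T_i}=\int_\R F_n(s)\,dL_s,\qquad\text{where}\quad F_n(s)=\sum_{i=1}^na(T_i-s).
\]
\citet{OP26}, building on their work on discrete-time linear processes \citep{OP25}, proved that $S_n/\sqrt{\Var(S_n)}$ converges in distribution under (A1) or (A2). The limit is a normal variance mixture if (A2) holds with $1-2d<\alpha<1$, and is standard normal otherwise. They analyze the conditional variance of $S_n$ in five regimes, three of which are referred to the discrete-time paper. A Lindeberg condition is then checked against each of the five normalizations, and an asymptotic independence argument concludes the proof.

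Our purpose is to prove the same theorem, under the same hypotheses, by a shorter route. There are three simplifications.
\begin{itemize}
\item All errors in the Gaussian approximation are compared with one quantity, $V_n=\sum_{h<n}\E(1+T_h)^{2d-1}$. The approximation then follows from $V_n=o(n)$, for every law of $\Delta_1$. We never divide by the conditional variance, so no asymptotic independence is needed.
\item For $\alpha\le1-2d$, a count of overlapping blocks shows that the conditional variance concentrates. The boundary $\alpha=1-2d$ needs no separate treatment. This replaces the ergodic theorem, the splitting of covariance integrals and the Chernoff bound of the earlier proof.
\item We normalize $T_n$ through the Laplace exponent of $\Delta_1$. One integral then gives all the negative moments we need, and the cases (A1), $\alpha=1$ and $1-2d<\alpha<1$ become one.
\end{itemize}

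Several ideas come from \citet{OP25,OP26}: conditioning on the observation times, truncating the kernel in order to bound a third moment, and applying uniform integrability to the conditional variance written as a double integral. Conditioning on the walk is also the classical approach to random walks in random scenery \citep{KS,Bo}. Discarding disjoint time intervals is the usual first step in bounding the variance of the number of self-intersections of a walk, a problem studied by \citet{Bo} and \citet{DU}. The Laplace normalization is classical as well \citep[Section XIII.6]{Fe}. No result of Ould Haye and Philippe is used below. Beyond basic probability, we need only textbook facts on regular variation and Skorokhod's representation theorem, stated where they are applied.

Section~\ref{sec:normal} gives the Gaussian approximation. Section~\ref{sec:main} states and proves the theorem. The four lemmas used on the way are proved in Section~\ref{sec:technical}.

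\section{Conditional asymptotic normality of the partial sums}\label{sec:normal}

In this section the positive variable $\Delta_1$ has an arbitrary law. We write $\|\cdot\|_p$ for the norm of $L^p(\R)$. The letters $c,C$ denote positive constants, which may depend on $a$ and on the law of $\Delta_1$. Set
\[
r=1-2d\in(0,1),\qquad w(t)=(1+|t|)^{-r},\qquad g_h=\E\,w(T_h),\qquad V_n=\sum_{h=0}^{n-1}g_h .
\]
Since $T_h\uparrow\infty$ almost surely, $g_h$ decreases to $0$. Each row of the matrix $(g_{|i-j|})_{1\le i,j\le n}$ therefore has a sum between $V_n$ and $2V_n$, and
\begin{equation}\label{Vn}
V_n=o(n),\qquad nV_n\le\sum_{i,j=1}^n\E\,w(T_i-T_j)\le2nV_n .
\end{equation}
Let $\gamma(t)=\int_\R a(s)a(s+t)\,ds$ be the covariance function of $X$, and let $T=(T_k)_{k\ge0}$. The isometry of the stochastic integral gives
\[
Q_n:=\Var(S_n\mid T)=\|F_n\|_2^2=\sum_{i,j=1}^n\gamma(T_i-T_j),\qquad \sigma_n^2:=\Var(S_n)=\E Q_n .
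\]
Finally, write $\E e^{\ii xL_t}=e^{t\Psi(x)}$ for $t\ge0$. As $L_1$ is centered with unit variance, the L\'evy--Khintchine formula reads $\Psi(x)=-\tau^2x^2/2+\int(e^{\ii xy}-1-\ii xy)\,\nu(dy)$ with $\tau^2+\int y^2\,\nu(dy)=1$. Hence $\Psi$ is of class $C^2$ and
\begin{equation}\label{Psi}
\Psi(0)=\Psi'(0)=0,\qquad\Psi''(0)=-1,\qquad|\Psi''|\le1,\qquad\operatorname{Re}\Psi\le0 .
\end{equation}

The first two lemmas are standard, and correspond to Lemmas 1 and 3 of \citet{OP26}. The third shows that sign changes of $a$ cannot lower the order of the variance.

\begin{lem}\label{lem:cf}
For real $f\in L^2(\R)$, we have $\E\exp\left(\ii\int f\,dL\right)=\exp\left(\int\Psi(f(s))\,ds\right)$.
\end{lem}

\begin{lem}\label{lem:cov}
Under \eqref{kernel}, there is $\kappa>0$ such that $\gamma(t)\sim\kappa|t|^{-r}$ as $|t|\to\infty$. Moreover,
\[
|\gamma(t)|\le\int_\R|a(s)a(s+t)|\,ds\le Cw(t),\qquad t\in\R .
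\]
\end{lem}

\begin{lem}\label{lem:var}
Under \eqref{kernel}, $\sigma_n^2\ge c\,nV_n$ for all large $n$.
\end{lem}

\begin{prop}\label{prop:normal}
Assume \eqref{kernel}, and let the $\Delta_i$ be positive, i.i.d.\ and independent of $L$. Then, for every $u\in\R$,
\begin{equation}\label{approx}
\E\left|\,\E\bigl(e^{\ii uS_n/\sigma_n}\mid T\bigr)-\exp\Bigl(-\frac{u^2}{2}\,\frac{Q_n}{\sigma_n^2}\Bigr)\right|\longrightarrow0 .
\end{equation}
\end{prop}

\begin{proof}
Fix $u$ and $\varepsilon>0$, and put $\theta(x)=\min(x^2,|x|^3)$. By \eqref{Psi}, the quantity $|\Psi(ux)+u^2x^2/2|$ is $o(x^2)$ as $x\to0$ and never exceeds $u^2x^2$. It is therefore at most $\varepsilon x^2+K\theta(x)$ for all $x$, with some $K=K(\varepsilon,u,\Psi)$. We apply Lemma~\ref{lem:cf} given $T$, and use $|e^z-e^{z'}|\le|z-z'|$ on the left half-plane. Since $\E\|F_n\|_2^2=\sigma_n^2$, the left side of \eqref{approx} is at most
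\[
\varepsilon+K\,\E\int_\R\theta\bigl(F_n(s)/\sigma_n\bigr)\,ds .
\]
It suffices to show that this last expectation tends to $0$.

Since $d-1<-r$, there is $A_0$ such that $|a|\le w$ on $[A_0,\infty)$. For $M\ge1$ let
\[
a_1=a\,\ind{|a|\le Mw},\qquad a_2=a-a_1,
\]
and let $F_n=F_{n,1}+F_{n,2}$ be the corresponding decomposition. The function $a_2$ vanishes outside $[0,A_0]$, and $\|a_2\|_2\to0$ as $M\to\infty$ by dominated convergence. The constants $C$ below do not depend on $M$.

By the Cauchy--Schwarz inequality, $\int|a_2(s)a_2(s+t)|\,ds\le\|a_2\|_2^2\,\ind{|t|\le A_0}\le C\|a_2\|_2^2\,w(t)$. So \eqref{Vn} gives
\begin{equation}\label{second}
\E\|F_{n,2}\|_2^2\le C\|a_2\|_2^2\,nV_n .
\end{equation}
Next let $i\le j\le k$. If $a_1(T_j-s)\ne0$, then $s\le T_j$, and so $|a_1(T_k-s)|\le Mw(T_k-T_j)$. By Lemma~\ref{lem:cov},
\[
\int_\R|a_1(T_i-s)\,a_1(T_j-s)\,a_1(T_k-s)|\,ds\le CM\,w(T_j-T_i)\,w(T_k-T_j).
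\]
The two increments on the right are independent, whence
\begin{equation}\label{third}
\E\|F_{n,1}\|_3^3\le CM\sum_{1\le i\le j\le k\le n}g_{j-i}\,g_{k-j}\le CM\,nV_n^2 .
\end{equation}
Considering which of $|x|$ and $|y|$ is larger, we see that $\theta(x+y)\le8|x|^3+4y^2$. Thus \eqref{second}, \eqref{third} and Lemma~\ref{lem:var} yield, for large $n$,
\[
\E\int_\R\theta\bigl(F_n(s)/\sigma_n\bigr)\,ds\le CM\sqrt{V_n/n}+C\|a_2\|_2^2 .
\]
Let $n\to\infty$, using \eqref{Vn}, and then $M\to\infty$.
\end{proof}

\section{Limit distribution of the partial sums}\label{sec:main}

For $0<\alpha\le1$, let $B$ be the subordinator with $\E e^{-sB_x}=e^{-xs^\alpha}$. It is the standard stable subordinator if $\alpha<1$, and $B_x=x$ if $\alpha=1$. This is the scale of $B$ to which the constant of \citet{OP26}, reproduced in \eqref{constant}, corresponds.

\begin{thm}[Ould Haye and Philippe]\label{thm:main}
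In the model of Section~1, suppose that \eqref{kernel} holds together with {\rm(A1)} or {\rm(A2)}. Let $N$ be a standard normal variable independent of $B$. Then
\[
\frac{S_n}{\sqrt{\Var(S_n)}}\overset{d}{\longrightarrow}
\begin{cases}
\sqrt{Z(\alpha,d)}\,N&\text{under {\rm(A2)} with }1-2d<\alpha<1,\\[1mm]
N&\text{under {\rm(A1)}, or {\rm(A2)} with $\alpha=1$ or $\alpha\le1-2d$},
\end{cases}
\]
where, with $r=1-2d$,
\begin{equation}\label{constant}
Z(\alpha,d)=C_{\alpha,r}\int_{[0,1]^2}|B_x-B_y|^{-r}\,dx\,dy,\qquad
C_{\alpha,r}=\frac{(\alpha-r)(2\alpha-r)\,\Gamma(r)}{2\alpha\,\Gamma(r/\alpha)} .
\end{equation}
\end{thm}

From now on we set $\alpha=1$ under (A1). The tail assumptions enter the proof only through the next lemma. Under (A2), estimates close to part (ii) were obtained by another method in Lemma 1 and Proposition 1 of \citet{OP25}.

\begin{lem}\label{lem:renewal}
Under {\rm(A1)} or {\rm(A2)}, there is a sequence $(b_n)$, regularly varying with index $1/\alpha$, such that:
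\begin{enumerate}
\item[\rm(i)] the finite-dimensional distributions of $(T_{\lceil nx\rceil}/b_n)_{0\le x\le1}$ converge to those of $B$;
\item[\rm(ii)] for every $p>0$,
\[
b_n^p\,\E(1+T_n)^{-p}\longrightarrow\E B_1^{-p}=\frac{\Gamma(p/\alpha)}{\alpha\,\Gamma(p)} .
\]
\end{enumerate}
\end{lem}

We also use Karamata's theorem in the following form. If $(u_h)_{h\ge0}$ is positive and regularly varying with index $-\rho$, then
\begin{equation}\label{karamata}
\frac{nu_n}{u_0+\dots+u_{n-1}}\longrightarrow\max(1-\rho,0).
\end{equation}
For $\rho\le1$ see \citet[Propositions 1.5.8 and 1.5.9a]{BGT}. For $\rho>1$ it holds because $nu_n\to0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $Z=Z(\alpha,d)$ if $r<\alpha<1$, and $Z=1$ otherwise. We shall prove that
\begin{equation}\label{ratio}
Q_n/\sigma_n^2\overset{d}{\longrightarrow}Z .
\end{equation}
Proposition~\ref{prop:normal} then gives $\E e^{\ii uS_n/\sigma_n}\to\E e^{-u^2Z/2}$. This is the characteristic function of $\sqrt Z\,N$, and the theorem follows.

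\medskip\noindent{\boldmath\textbf{Proof of \eqref{ratio} when $\alpha\le r$.}}
By Lemma~\ref{lem:renewal}(ii) with $p=r$, the sequence $g_h$ is asymptotic to a positive multiple of $b_h^{-r}$. It is thus regularly varying with index $-r/\alpha\le-1$, and \eqref{karamata} gives $hg_h/V_h\to0$. Taking $p=2r$ and using Lemma~\ref{lem:cov}, we also get $\E[\gamma(T_h)^2]\le Cg_h^2$. Now
\[
Q_n=n\gamma(0)+2\sum_{h=1}^{n-1}\sum_{i=1}^{n-h}\gamma(T_{i+h}-T_i),
\]
and the term indexed by $(i,h)$ depends only on the block $\Delta_{i+1},\dots,\Delta_{i+h}$. The terms $(i,h)$ and $(j,k)$ are independent unless their blocks overlap, that is, unless $-k<j-i<h$. For given $h$ and $k$ this leaves at most $n(h+k)$ pairs $(i,j)$. Each has covariance at most $Cg_hg_k$, by the Cauchy--Schwarz inequality. Therefore
\[
\Var(Q_n)\le Cn\sum_{h,k=1}^{n-1}(h+k)g_hg_k\le CnV_n\sum_{h=1}^{n-1}hg_h\le CnV_n^2\sum_{h=1}^{n-1}\frac{hg_h}{V_h}=o(n^2V_n^2).
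\]
By Lemma~\ref{lem:var}, the variance of $Q_n/\sigma_n^2$ tends to $0$. Its mean is $1$, so \eqref{ratio} holds.

\medskip\noindent{\boldmath\textbf{Proof of \eqref{ratio} when $\alpha>r$.}}
Write
\[
\frac{b_n^r}{n^2}\,Q_n=\int_{[0,1]^2}\xi_n(x,y)\,dx\,dy,\qquad
\xi_n(x,y)=b_n^r\,\gamma\bigl(T_{\lceil nx\rceil}-T_{\lceil ny\rceil}\bigr).
\]
Choose $p\in(r,\alpha)$. By Lemma~\ref{lem:cov}, Lemma~\ref{lem:renewal}(ii) and \eqref{karamata} with $\rho=p/\alpha<1$,
\begin{equation}\label{UI}
\E\int_{[0,1]^2}|\xi_n(x,y)|^{p/r}\,dx\,dy\le C\,\frac{b_n^p}{n}\sum_{h=0}^{n-1}\E(1+T_h)^{-p}=O(1).
\end{equation}

Skorokhod's representation theorem says that weakly convergent laws on a Polish space can be realized by almost surely convergent random elements \citep[Theorem 6.7]{Bi}. By Lemma~\ref{lem:renewal}(i), it applies in $\R^{\mathbb{Q}\cap[0,1]}$ to the values of $T_{\lceil nx\rceil}/b_n$ and $B_x$ at rational $x$, which determine these processes. We may therefore replace each process by a copy in such a way that, almost surely, $T_{\lceil nx\rceil}/b_n\to B_x$ for all rational $x\in[0,1]$. This affects neither \eqref{UI} nor the law of $Q_n$. By monotonicity, the convergence extends to every continuity point of $B$, hence to almost every $x$.

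For $x\ne y$ we have $B_x\ne B_y$ almost surely. As $b_n\to\infty$, Lemma~\ref{lem:cov} shows that
\[
\xi_n(x,y)\longrightarrow\kappa\,|B_x-B_y|^{-r}\qquad\text{almost everywhere for }P\otimes dx\otimes dy .
\]
Since $p/r>1$, the bound \eqref{UI} gives uniform integrability, so the convergence also holds in $L^1(P\otimes dx\otimes dy)$. Consequently $b_n^rn^{-2}Q_n\to\kappa I$ in $L^1(P)$, where $I=\int_{[0,1]^2}|B_x-B_y|^{-r}\,dx\,dy>0$. Dividing by the expectations, we obtain $Q_n/\sigma_n^2\to I/\E I$ in distribution.

If $\alpha=1$, then $I$ is constant and $I/\E I=1$. If $\alpha<1$, then $|B_x-B_y|$ has the law of $|x-y|^{1/\alpha}B_1$, so
\[
\E I=\E B_1^{-r}\int_{[0,1]^2}|x-y|^{-r/\alpha}\,dx\,dy
=\frac{\Gamma(r/\alpha)}{\alpha\,\Gamma(r)}\cdot\frac{2\alpha^2}{(\alpha-r)(2\alpha-r)}=\frac1{C_{\alpha,r}} .
\]
In both cases $I/\E I=Z$.
\end{proof}

\section{Technical proofs}\label{sec:technical}

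By \eqref{kernel}, we can fix $A\ge1$ such that
\begin{equation}\label{A}
\frac12\le\frac{a(t)}{c(d)\,t^{d-1}}\le2\qquad\text{for all }t\ge A .
\end{equation}

\begin{proof}[\bf Proof of Lemma~\ref{lem:cf}]
For step functions, the identity follows from the independence and stationarity of the increments of $L$. Step functions are dense in $L^2(\R)$, and both sides are continuous in $f\in L^2(\R)$. For the left side this follows from the isometry. For the right side it follows from the Cauchy--Schwarz inequality and the bound $|\Psi(x)-\Psi(y)|\le|x-y|(|x|+|y|)$, a consequence of \eqref{Psi}.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:cov}]
The functions involved are even. For $t\ge A$, we split the integral at $s=A$ and put $s=tv$ in the second part:
\[
t^r\gamma(t)=t^r\int_0^Aa(s)a(s+t)\,ds+\int_{A/t}^\infty t^{1-d}a(tv)\;t^{1-d}a\bigl(t(1+v)\bigr)\,dv .
\]
By \eqref{A}, the first term is $O(t^{r+d-1})=O(t^{-d})$. The second integrand is dominated by $4c(d)^2v^{d-1}(1+v)^{d-1}$, which is integrable on $(0,\infty)$ because $0<d<1/2$. Hence
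\[
t^r\gamma(t)\longrightarrow\kappa:=c(d)^2\int_0^\infty v^{d-1}(1+v)^{d-1}\,dv>0 .
\]
The same argument applies to $|a|$. Together with $\int|a(s)a(s+t)|\,ds\le\|a\|_2^2$, it gives the stated bound.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:var}]
By Lemma~\ref{lem:cov}, $\gamma(t)\ge\frac\kappa2w(t)-Ce^{-|t|}$ for all $t$. The sequence $\E e^{-T_h}=(\E e^{-\Delta_1})^h$ is summable, so \eqref{Vn} gives
\[
\sigma_n^2\ge\frac\kappa2\,nV_n-Cn .
\]
This proves the lemma if $V_n\to\infty$.

Suppose instead that $V_n$ is bounded. Then $\Delta_1$ is unbounded, since $\Delta_1\le K$ almost surely would give $g_h\ge(1+Kh)^{-r}$, which is not summable. Let $1\le j\le n$ and $A<v<\Delta_j$, so that $s=T_j-v$ lies in $(T_{j-1},T_j)$. In the sum $F_n(s)=\sum_ia(T_i-s)$, the terms with $i<j$ vanish, and all the others have the sign of $c(d)$ by \eqref{A}. Thus $|F_n(s)|\ge|a(v)|$. Integrating over the $n$ disjoint intervals $(T_{j-1},T_j)$ and taking expectations, we get
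\[
\sigma_n^2\ge n\int_A^\infty a(v)^2\,P(\Delta_1>v)\,dv .
\]
The integral is positive and $V_n$ is bounded, so the lemma holds in this case too.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:renewal}]
The numbered results quoted in this proof are from \citet{BGT}. Let $\psi(s)=-\log\E e^{-s\Delta_1}$. Since $\Delta_1>0$, this is a continuous increasing bijection of $(0,\infty)$.

The function $m(x)=\int_0^xP(\Delta_1>t)\,dt$ is regularly varying at infinity with index $1-\alpha$. Under (A1) this is because it has a finite positive limit, and under (A2) it is Karamata's theorem (Propositions 1.5.8 and 1.5.9a). For such a nondecreasing function, Theorem 1.7.1 gives $\int_0^\infty e^{-sx}\,dm(x)\sim\Gamma(2-\alpha)\,m(1/s)$ as $s\downarrow0$. Therefore
\[
\psi(s)\sim1-\E e^{-s\Delta_1}=s\int_0^\infty e^{-sx}\,dm(x)\sim\Gamma(2-\alpha)\,s\,m(1/s),\qquad s\downarrow0 .
\]
So the increasing bijection $H(y)=1/\psi(1/y)$ is regularly varying at infinity with index $\alpha$, and its inverse is regularly varying with index $1/\alpha$ (Theorem 1.5.12). Define $b_n$ by $H(b_n)=n$. Then
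\begin{equation}\label{laplace}
n\,\psi(s/b_n)=\frac{H(b_n)}{H(b_n/s)}\longrightarrow s^\alpha,\qquad s>0 .
\end{equation}

For $0\le y<x\le1$, it follows that the Laplace transform of $(T_{\lceil nx\rceil}-T_{\lceil ny\rceil})/b_n$ converges to $e^{-(x-y)s^\alpha}$. Increments over disjoint intervals are independent, and (i) follows.

For (ii), the identity $\Gamma(p)\,z^{-p}=\int_0^\infty s^{p-1}e^{-sz}\,ds$ with $z=(1+T_n)/b_n$ gives
\begin{equation}\label{mellin}
\Gamma(p)\,b_n^p\,\E(1+T_n)^{-p}=\int_0^\infty s^{p-1}\exp\bigl\{-s/b_n-n\psi(s/b_n)\bigr\}\,ds .
\end{equation}
As $H$ is positive and continuous, Potter's bound (Theorem 1.5.6) gives $H(y)/H(y')\ge c\,(y/y')^{\alpha/2}$ for all $y\ge y'\ge1$. Let $s\ge1$. If $b_n\le\sqrt s$, then $s/b_n\ge\sqrt s\ge s^{\alpha/4}$. If $b_n>\sqrt s$, then
\[
n\psi(s/b_n)\ge n\psi(\sqrt s/b_n)=\frac{H(b_n)}{H(b_n/\sqrt s)}\ge c\,s^{\alpha/4}.
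\]
The integrand in \eqref{mellin} is thus at most $s^{p-1}\exp(-cs^{\alpha/4})$ for $s\ge1$, and at most $s^{p-1}$ for $s\le1$. By \eqref{laplace} and dominated convergence, the integral tends to
\[
\int_0^\infty s^{p-1}e^{-s^\alpha}\,ds=\frac{\Gamma(p/\alpha)}{\alpha}.
\]
The same identity with $z=B_1$ shows that this limit equals $\Gamma(p)\,\E B_1^{-p}$.
\end{proof}

\end{document}
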